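\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\pu}{\pi^{\circ}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Sampling and Transmission for Information Freshness: Unknown Ergodic Feedback Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source updates a monitor over an erasure channel under separate limits on its sampling and transmission rates. The ACK/NACK feedback is delayed by a process that is independent of the channel and whose law is unknown. Banerjee and Ulukus gave a policy whose average age of information is within a factor $4$ of the optimum for every such process. We lower this factor to $1$ for every stationary ergodic delay process. A single policy, which knows only the success probability and the two budgets, attains the same long-term average age as the best causal policy that knows the delay law. This holds more generally whenever the time-averaged law of the delays converges in total variation to a stationary ergodic law. The policy meets both rate constraints on every sample path, whatever the delays are. For stationary finite delays that need not be ergodic, it is optimal among the policies that are feasible for all delay laws. For arbitrary delays, it is within a factor $(e+1)/(e-1)\approx 2.164$ of the optimum. We prove that no policy that is feasible for all delay laws can guarantee a smaller constant over all system parameters. Our optimality results concern long-term averages, and we do not give a rate of convergence to the optimum.
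\end{abstract}

\section{Introduction}
Remote monitoring and networked control depend on how recent the receiver's knowledge of a source is. The age of information measures this by the time elapsed since the newest received packet was generated \cite{survey}. Keeping the age low takes two kinds of effort. The source has to be sampled, which costs sensing and processing, and the samples have to be sent, which costs energy and channel uses. These costs are often paid from different budgets.

We work with the slotted model of Banerjee and Ulukus \cite{BUdelayed}. A transmission succeeds with probability $q$, and the average numbers of samples and transmissions per slot may not exceed $f_s$ and $f_r$. In each slot, the sampler-transmitter pair idles, resends its stored packet, or sends a new sample. The outcome of a transmission is reported after a delay, and reports may overtake one another. Whether it pays to wait for a report depends on the law of the delays. The pair does not know this law, and it can observe a delay only by spending a transmission.

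Much of the literature on constrained age minimization treats one of the two extremes of feedback. The work in \cite{ceran} considers a transmission budget with instantaneous feedback. The work in \cite{feng} finds optimal policies for an energy harvesting source with perfect feedback and with none. In \cite{zhu}, a lower bound is derived for a transmission budget without feedback, and a drift-plus-penalty policy is designed for imperfect feedback. In \cite{zhao}, scheduling is driven by minimum mean-squared error (MMSE) estimates of the age. These models have no separate sampling budget.

Unknown delay statistics are studied in \cite{tsai,tang}, where online algorithms converge to the optimal sampling rule. There the delays are i.i.d.\ and service is non-preemptive, so the object to be learned is a waiting threshold. In our setting, many transmissions can await feedback at once, the delays can have arbitrary memory, and no parametric form of an optimal policy is available.

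The closest works are \cite{BUinstant} and \cite{BUdelayed}. The first shows that, with instantaneous feedback, a mixture of at most three two-threshold policies is optimal under the two budgets. The second applies the waiting threshold to the MMSE estimate of the age, which gives the $(W,R)_d$ policies. Its main result \cite[Theorem 1]{BUdelayed} is that a mixture $\pi_{d,4}$ of four of them is feasible and $4$-approximate for every delay process, without knowledge of its law. For a known constant delay, \cite{BUdelayed} also finds the best mixture within the $(W,R)_d$ class. This leaves open how much of the factor $4$ is a true cost of not knowing the delay law.

We show that there is no such cost when the delays are stationary and ergodic, and we determine the worst-case cost when they are arbitrary. Theorem~\ref{th:main} gives one policy $\pu$ that is feasible for all delay laws and exactly optimal, among all causal policies, for every stationary ergodic law. Exact optimality extends to periodic delays and to delays driven by an irreducible positive recurrent Markov chain with any initial state. No moment or mixing condition is needed. For a general process, the age of $\pu$ is bounded in terms of the ergodic components of the limiting delay statistics. This makes $\pu$ minimax optimal on every closed shift-invariant class of delay sequences (Corollary~\ref{cor:minimax}), and it gives the factor $(e+1)/(e-1)$ in place of $4$. Theorem~\ref{th:converse} shows that no policy that is feasible for all delay laws guarantees a smaller constant over all $q,f_s,f_r$, however it uses the feedback.

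The policy runs the bandit algorithm Exp3 \cite{auer} on a growing list of finite-horizon rules. Competing with all rules of bounded complexity is the approach of universal compression and prediction \cite{ZL,FMG}; see \cite{farias} for the control of finite-order Markov systems. Following each expert for a long block appears in \cite{dFM,ADT}, and blocks that individually respect a budget appear in \cite{BKK}. Our main task is to show that finite-horizon rules with hard budgets lose nothing against policies that have unbounded memory and meet the budgets only in expectation. The difficulty is that the age is unbounded and carries over from one block to the next. The list of rules is exhaustive, so $\pu$ settles what is achievable and is not proposed as a practical algorithm.

\section{System Model and Problem Formulation}
Fix $q,f_s,f_r\in(0,1]$ and let $f=\min\{f_s,f_r\}$. All constants below may depend on these parameters. The indicators of sampling and of transmitting in slot $t\geq1$ are $a_s(t)$ and $a_r(t)$, and as in \cite{BUdelayed}, $a_s(t)\leq a_r(t)$. We call a transmission with $a_s(t)=1$ \emph{fresh}. The transmitter stores one packet, which it drops when it takes a new sample or receives an ACK for that packet. The buffer is initially empty, and with an empty buffer only a fresh transmission is possible.

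A packet sent in slot $t$ reaches the monitor at the end of that slot if $Z(t)=1$, where the $Z(t)$ are i.i.d.\ Bernoulli$(q)$. Let $\Gamma(t)$ be the latest sampling slot among the packets received before slot $t$, or $0$ if there is none. The age of the monitor is $v_1(t)=t-\Gamma(t)$.

If slot $t$ carries a transmission, the pair learns $(t,Z(t))$ at the end of slot $t+d(t)$. The delays in \cite{BUdelayed} are finite; we also allow $d(t)=\infty$, which models a lost report. A policy chooses each action from its past actions, the reports received so far, and private randomness. The delays, the channel and the private randomness are mutually independent.

Delay sequences are points of $\Omega=(\mathbb N_0\cup\{\infty\})^{\mathbb N}$. We view $\mathbb N_0\cup\{\infty\}$ as the one-point compactification of $\mathbb N_0$, so that $\Omega$ is compact and metrizable and the shift $(Sx)(t)=x(t+1)$ is continuous. For a delay law $P$ on $\Omega$, let
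\begin{align}
\Delta_P(\pi;T)=\frac1T\sum_{t=1}^T\E[v_1(t)],\qquad \nu_{k,P}(\pi;T)=\frac1T\sum_{t=1}^T\E[a_k(t)],\quad k\in\{s,r\},
\end{align}
and let $\Delta_P(\pi)$ and $\nu_{k,P}(\pi)$ be their limsups as $T\to\infty$. The policy $\pi$ is \emph{feasible under $P$} if $\nu_{k,P}(\pi)\leq f_k$ for both $k$. The benchmark is
\begin{align}
\Delta_P^*=\inf\{\Delta_P(\pi):\pi\text{ is feasible under }P\},
\end{align}
which is the quantity $\Delta_d^*$ of \cite{BUdelayed}. The policies in this infimum may be tailored to $P$. We use the subscript $x$ when $P$ is concentrated on one sequence $x$. A policy is \emph{universally feasible} if it is feasible under every law with finite delays; $\pi_{d,4}$ is an example.

Let $\bar P_T=\frac1T\sum_{t=0}^{T-1}P\circ S^{-t}$ be the time-averaged law, and let $\mathcal M(P)$ be the set of its weak limit points. This set is nonempty and consists of stationary laws \cite[Ch.~6]{walters}. We call $P$ \emph{asymptotically ergodic} if $\bar P_T$ converges in total variation to a stationary ergodic law. This form of asymptotic mean stationarity \cite{GK} holds for stationary ergodic laws and for periodic sequences. It also holds for any function of an irreducible positive recurrent Markov chain on a countable state space, with any initial distribution.

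Every stationary law $\mu$ is a unique mixture $\mu=\int\lambda\,\omega_\mu(\mathrm d\lambda)$ of stationary ergodic laws $\lambda$ \cite[Ch.~6]{walters}. We set
\begin{align}
\Psi(\mu)=\int\Delta_\lambda^*\,\omega_\mu(\mathrm d\lambda),\qquad \rho=\coth\frac12=\frac{e+1}{e-1}.
\end{align}
The integrand is shown to be bounded and measurable in Appendix~\ref{app:main}.

\section{Universal Policy Design}\label{sec:design}
The policy is assembled from finite-horizon pieces, so we first need to account for the age on an interval $I$ of slots. Define the \emph{area}
\begin{align}
A(I)=\big|\{(u,t)\in I\times I:\ \Gamma(t)<u\leq t\}\big|.
\end{align}
This is the total age over $I$ when the age is reset to $1$ in the first slot of $I$. In particular, $A(I)\leq|I|^2$ and $A([1,T])=\sum_{t\leq T}v_1(t)$.

A \emph{plan} of length $\ell$ is a deterministic policy for the slots $1,\ldots,\ell$. There are finitely many plans of each length. A \emph{randomized plan} is a probability distribution on the plans of one length; the first $\ell$ slots of any policy form one. For a randomized plan $\sigma$ and $x\in\Omega$, let $c_\sigma(x)$ be the expected area, and let $n_{s,\sigma}(x)$ and $n_{r,\sigma}(x)$ be the expected numbers of samples and transmissions. These functions depend only on $\min\{x(t),\ell\}$ for $t\leq\ell$, so they are continuous. To \emph{run} $\sigma$ on $[t+1,t+\ell]$, the pair treats slot $t+1$ as slot $1$, treats the buffer as empty, and ignores reports on earlier slots. The expected area of that interval is then $c_\sigma(S^tx)$.

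A plan of length $\ell$ is \emph{compliant} if it uses at most $f_s\ell$ samples and $f_r\ell$ transmissions for all delays and channel outcomes. It is \emph{guarded} if its first $\gamma$ and last $\gamma$ slots always carry fresh transmissions, for some $1\leq\gamma\leq\ell/2$ with $\ell(1-q)^\gamma\leq1$. A randomized plan has one of these properties if all plans in its support do. Let $C_0=2(1+1/q)^2$.

\begin{lemma}\label{lem:area}
(a) For adjacent intervals $I$ and $I'$, on every sample path,
\[\sqrt{A(I\cup I')}\leq\sqrt{A(I)}+\sqrt{A(I')}.\]
(b) Suppose that a guarded plan, which may be selected using the past, is run on each of the consecutive intervals $I_1,\ldots,I_J$. Then, for every delay sequence,
\[\E A(I_1\cup\cdots\cup I_J)\leq\sum_{j=1}^J\big(\E A(I_j)+C_0\big).\]
\end{lemma}

Appendix~\ref{app:design} proves this lemma and the next two. By part (a) and Jensen's inequality, if $I\subseteq I'$ are possibly random intervals with $|I'\setminus I|\leq h$, then
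\begin{align}\label{eq:pad}
\E A(I')\leq\Big(\sqrt{\E A(I)}+h\Big)^2.
\end{align}

We use two operations on plans. Let
\begin{align}
\gamma(\ell)=\lceil q^{-1}\ln(2\ell)\rceil,\qquad h(\ell)=\lceil2\gamma(\ell)/f\rceil,
\end{align}
and fix $\ell_0\geq2$ such that $h(\ell)\leq\ell$ for all $\ell\geq\ell_0$. For $\sigma$ of length $\ell\geq\ell_0$, the \emph{wrapped plan} $\mathsf W\sigma$ makes $\gamma(\ell)$ fresh transmissions, runs $\sigma$, idles for $h(\ell)-2\gamma(\ell)$ slots, and makes $\gamma(\ell)$ more fresh transmissions. It has length $\ell+h(\ell)\leq2\ell$ and is guarded. It is compliant whenever $\sigma$ is, because $2\gamma(\ell)\leq fh(\ell)$.

Next, let $\sigma$ be a guarded randomized plan of length $\ell$, let $N\geq\ell_0$, and let $M=\max\{0,\lfloor N/\ell\rfloor-1\}$. We build a \emph{core} of $N$ slots. If $M\geq1$, the core idles for a number of slots drawn uniformly from $\{0,\ldots,\ell-1\}$, runs $M$ independent copies of $\sigma$, and then idles. If $M=0$, it idles throughout. The \emph{block} $\mathsf B_N\sigma$ is the wrapped core. It is guarded, and it is compliant whenever $\sigma$ is. Let $g_\sigma=(c_\sigma+C_0)/\ell$.

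\begin{lemma}\label{lem:block}
For every guarded randomized plan $\sigma$ of length $\ell$, there is a constant $C_\sigma$ such that, for all $x\in\Omega$ and $N\geq\ell_0$, with $L=N+h(N)$,
\begin{align}
c_{\mathsf B_N\sigma}(x)+C_0\leq\sum_{t=0}^{L-1}g_\sigma(S^tx)+C_\sigma\sqrt N\ln N.
\end{align}
The expected use of resource $k\in\{s,r\}$ in the core is at most $\ell^{-1}\sum_{t=0}^{L-1}n_{k,\sigma}(S^tx)$.
\end{lemma}

We can now define $\pu$. List all compliant guarded plans as $\sigma_1,\sigma_2,\ldots$, and fix $n_0$ with $2^{n_0}\geq\ell_0$. The policy proceeds in stages $n=n_0,n_0+1,\ldots$, where stage $n$ consists of $8^n$ blocks of length $L_n=2^n+h(2^n)$. In block $j$ of stage $n$, it does the following.
\begin{enumerate}
\item It draws $i_j\in\{1,\ldots,n\}$ with probabilities
\begin{align}\label{eq:exp3}
p_{j,i}\ \propto\ \exp\Big(-8^{-n/2}\sum_{j'<j:\ i_{j'}=i}y_{j'}/p_{j',i}\Big),
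\end{align}
where the sum is over earlier blocks of the same stage.
\item It runs $\mathsf B_{2^n}\sigma_{i_j}$.
\item It replaces each outcome of the block that is still unreported by a private Bernoulli$(q)$ variable, computes the resulting area $\tilde A_j$ of the block, and sets $y_j=\tilde A_j/L_n^2\in[0,1]$.
\end{enumerate}
The policy depends only on $q$, $f_s$ and $f_r$. Because of the third step, its learning never waits for a late report.

\begin{lemma}\label{lem:regret}
On every sample path, $\pu$ satisfies $\sum_{t\leq T}a_k(t)\leq f_kT+O(T^{1/4})$ for $k\in\{s,r\}$, with a deterministic implied constant. For every $i$, there is a constant $\Lambda_i$ such that, for all delay laws $P$ and all $T\geq2$,
\begin{align}\label{eq:regret}
\Delta_P(\pu;T)\leq\int g_{\sigma_i}\,\mathrm d\bar P_T+\Lambda_iT^{-1/8}\ln T.
\end{align}
\end{lemma}

Our main result is the following.

\begin{theorem}\label{th:main}
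The policy $\pu$ is feasible under every delay law $P$, and it has the following properties.
\begin{enumerate}
\item[(i)] If $P$ is asymptotically ergodic, and in particular if $P$ is stationary and ergodic, then
\begin{align}
\Delta_P(\pu)=\Delta_P^*.
\end{align}
\item[(ii)] If $P$ is stationary with finite delays, then $\Delta_P(\pu)=\Psi(P)\leq\Delta_P(\pi)$ for every universally feasible policy $\pi$.
\item[(iii)] For every $P$,
\begin{align}
\Delta_P(\pu)\leq\sup_{\mu\in\mathcal M(P)}\Psi(\mu)\leq\frac{e+1}{e-1}\,\Delta_P^*.
\end{align}
\end{enumerate}
\end{theorem}

The next two sections state the remaining ingredients, and Appendix~\ref{app:main} combines them into a proof.

\section{Analysis for Ergodic Feedback Delay}
For a stationary law $\mu$, the best performance of long compliant plans is
\begin{align}
U(\mu)=\liminf_{\ell\to\infty}\frac1\ell\min\Big\{\int c_\sigma\,\mathrm d\mu:\ \sigma\text{ is a compliant plan of length }\ell\Big\}.
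\end{align}
Lemma~\ref{lem:regret} will show that $\pu$ reaches $U(\mu)$. We compare $U(\mu)$ with an arbitrary feasible policy in two steps.

\subsection{Passing to the Stationary Law}
We call $V$ \emph{attainable under $\mu$} if, for every $\epsilon>0$, there are randomized plans $\sigma$ of arbitrarily large length $\ell$ with
\begin{align}\label{eq:attain}
\int c_\sigma\,\mathrm d\mu\leq(V+\epsilon)\ell,\qquad\int n_{k,\sigma}\,\mathrm d\mu\leq(f_k+\epsilon)\ell,\quad k\in\{s,r\}.
\end{align}
A policy designed for a nonstationary law may rely on knowing how the process starts, for example on the phase of a periodic sequence. The next lemma replaces this knowledge by a short probing period and a simulated past. The construction is in the spirit of shift-coupling \cite{AT}.

\begin{lemma}\label{lem:past}
Suppose that $\bar P_T\to\mu$ in total variation and that $\pi$ is feasible under $P$. If $V=\liminf_T\Delta_P(\pi;T)$ is finite, then $V$ is attainable under $\mu$.
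\end{lemma}

\subsection{Passing to Hard Budgets}
The plans in (\ref{eq:attain}) meet the budgets only approximately and only in expectation. Ergodicity lets us enforce the budgets on every sample path at no asymptotic cost.

\begin{lemma}\label{lem:hard}
If $\mu$ is stationary and ergodic and $V$ is attainable under $\mu$, then $U(\mu)\leq V$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:ergodic}.

\section{Analysis for Arbitrary Feedback Delay}
\subsection{Worst-Case Average Age}
To turn the first inequality of Theorem~\ref{th:main}(iii) into a ratio, we need bounds on the optimum that hold for all delay laws. Let
\begin{align}
Q=\frac1{\min\{f_s,qf_r\}},\qquad m=\frac1{qfQ}=\min\Big\{\frac1q,\frac{f_r}f\Big\},
\end{align}
so that $1\leq m\leq1/f\leq Q$.

\begin{lemma}\label{lem:bounds}
For every delay law $P$,
\begin{align}
\frac Q2+\frac{11m}{24}\leq\Delta_P^*\leq\frac{\rho Q}2+\frac{3m}4.
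\end{align}
\end{lemma}

Appendix~\ref{app:bounds} contains the proof. The term $Q/2$ is already present in \cite[Theorem 1]{BUinstant}. The term in $m$ accounts for the staleness of retransmitted packets. Since $11\rho/24>3/4$, the upper bound is strictly less than $\rho$ times the lower bound.

The next result shows that, on any closed shift-invariant class, the worst case of $\pu$ equals the worst case of the law-aware optimum, although $\pu$ does not know the class. Let $\Delta^*_{(D)}$ be the optimum for the constant delay $D$.

\begin{corollary}\label{cor:minimax}
Let $\mathcal D\subseteq\Omega$ be nonempty and closed with $S\mathcal D\subseteq\mathcal D$. Then
\begin{align}\label{eq:minimax}
\lim_{T\to\infty}\ \sup_{P:\,P(\mathcal D)=1}\Delta_P(\pu;T)=\sup_{P:\,P(\mathcal D)=1}\Delta_P^*.
\end{align}
Moreover, for every law $P$ whose delays are at most $D\in\mathbb N_0$, stationary or not,
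\begin{align}\label{eq:bounded}
\Delta_P(\pu)\leq\Delta^*_{(D)}\leq\Delta_P^*+\frac{D+1}q.
\end{align}
\end{corollary}

Appendix~\ref{app:main} contains the proof. Taking $\mathcal D=\Omega$ and using Lemma~\ref{lem:bounds}, we see that $\Delta_P(\pu;T)\leq\rho\Delta_P^*$ for all $T$ beyond a horizon that does not depend on $P$.

\subsection{Optimality of the Approximation Factor}
\begin{theorem}\label{th:converse}
For every $\epsilon>0$, there are $q,f_s,f_r$ and an integer $D$ with the following property. For every universally feasible policy $\pi$, there is a deterministic sequence $x\in\{0,D\}^{\mathbb N}$ such that
\begin{align}
\Delta_x(\pi)\geq\Big(\frac{e+1}{e-1}-\epsilon\Big)\Delta_x^*.
\end{align}
The sequence can be chosen so that its time-averaged law converges weakly to an i.i.d.\ law.
\end{theorem}

The proof is in Appendix~\ref{app:converse}. It uses sequences in which a small fraction of the slots have instantaneous feedback. A policy that knows the sequence transmits only in these slots, whereas a universally feasible policy cannot afford to search for them. The theorem also shows that total variation cannot be replaced by weak convergence in Theorem~\ref{th:main}(i), for $\pu$ or for any other universally feasible policy.

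\section{Conclusion}
Under separate sampling and transmission budgets, not knowing the law of the feedback delays does not raise the optimal long-term average age, as long as that law is asymptotically ergodic. One policy attains the optimum for all such laws and stays feasible for all others. For arbitrary delays, its approximation factor is $(e+1)/(e-1)$, which is the best constant that a universally feasible policy can guarantee over all parameters. We have not determined the best factor for each individual triple $(q,f_s,f_r)$. Also, the constant $\Lambda_i$ in (\ref{eq:regret}) depends on the position of a good plan in the list, so we obtain no rate of convergence to $\Delta_P^*$. Efficient policies with such rates for structured delay models remain to be found.

\appendices

\section{Proofs of Lemma~\ref{lem:area}, Lemma~\ref{lem:block}, and Lemma~\ref{lem:regret}}\label{app:design}
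\subsection{Proof of Lemma~\ref{lem:area}}
\begin{proof}
(a) Let $I$ precede $I'$. Put $E=\{u\in I:u>\Gamma(\max I)\}$ and $E'=\{t\in I':\Gamma(t)<\min I'\}$. Since $\Gamma$ is nondecreasing, every pair in $I\times I'$ that is counted by $A(I\cup I')$ lies in $E\times E'$. All pairs $u\leq t$ from $E$ are counted by $A(I)$, and all such pairs from $E'$ are counted by $A(I')$. Hence $|E|^2\leq2A(I)$ and $|E'|^2\leq2A(I')$, which gives
\[A(I\cup I')\leq A(I)+A(I')+2\sqrt{A(I)A(I')}.\]

(b) Let $X_j$ be the number of $u\in I_1\cup\cdots\cup I_{j-1}$ with $u>\Gamma(\min I_j)$, and let $H_j$ be the number of $t\in I_j$ with $\Gamma(t)<\min I_j$. As in (a),
\[A(I_1\cup\cdots\cup I_J)\leq\sum_j\big(A(I_j)+X_jH_j\big).\]
Condition on the past at the start of $I_j$ and on the plan selected. Let $\ell$ be its length and $\gamma$ its guard length. If one of the first $\gamma$ transmissions succeeds, then $H_j$ is the position of the first success; otherwise $H_j\leq\ell$. So the conditional mean of $H_j$ is at most $1/q+\ell(1-q)^\gamma\leq1/q+1$.

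If one of the last $\gamma$ transmissions succeeds, then $X_{j+1}$ is less than the position of the last success counted from the end; otherwise $X_{j+1}\leq X_j+\ell$. Since $(1-q)^\gamma\leq1/\ell\leq1/2$, we get $\E X_{j+1}\leq1/q+1+\E X_j/2$. As $X_1=0$, induction gives $\E X_j\leq2(1+1/q)$. Therefore $\E[X_jH_j]\leq C_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}
\begin{proof}
If the initial idle period has length $z$, the copies of $\sigma$ start immediately after the slots $\gamma(N)+z+j\ell$, for $0\leq j<M$. As $(z,j)$ varies, these are distinct elements of $\{0,\ldots,L-1\}$, and each $z$ has probability $1/\ell$. This gives the bound on resource use. Together with Lemma~\ref{lem:area}(b), it also bounds the expected area of the interval occupied by the copies by
\[\Sigma=\sum_{t=0}^{L-1}g_\sigma(S^tx)\leq2N(\ell+C_0).\]
At most $h(N)+2\ell$ slots of the block lie outside this interval, also when $M=0$. By (\ref{eq:pad}), $c_{\mathsf B_N\sigma}(x)\leq(\sqrt\Sigma+h(N)+2\ell)^2$. The claim follows since $h(N)=O(\ln N)$.
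\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}
\begin{proof}
Let slot $T$ lie in stage $n_T$. If $n_T>n_0$, then $T\geq16^{n_T-1}$, so in all cases $2^{n_T}=O(T^{1/4})$. Each completed block is compliant, and the current block has $O(T^{1/4})$ slots. This proves the first claim.

It suffices to prove (\ref{eq:regret}) for a fixed sequence $x$ and then integrate over $P$. We use the standard bound for Exp3 \cite[proof of Theorem 3.1]{BCB}. For any fixed losses $y_{j,i}\in[0,1]$ on $n$ arms, the rule (\ref{eq:exp3}) with $y_j=y_{j,i_j}$ and learning rate $\eta$ satisfies, for all $b$ and $i$,
\begin{align}\label{eq:exp3bound}
\E\sum_{j\leq b}y_{j,i_j}\leq\sum_{j\leq b}y_{j,i}+\frac{\ln n}\eta+\frac{\eta bn}2.
\end{align}

Consider stage $n$, with blocks $I_j=[t_j+1,t_j+L_n]$. Draw in advance the channel outcomes and, for each block and each arm, the private randomness used in steps 2 and 3. A block ignores everything before it, so these variables determine the loss $y_{j,i}$ of every arm in every block, regardless of the arms drawn. Thus (\ref{eq:exp3bound}) applies conditionally on them.

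Given $x$, the slots of $I_j$ whose reports would arrive after the end of $I_j$ form a deterministic set. The actions in $I_j$ do not depend on the outcomes in this set. Replacing these outcomes by independent copies therefore leaves the law of the area unchanged, so
\[L_n^2\,\E y_{j,i}=c_{\mathsf B_{2^n}\sigma_i}(S^{t_j}x).\]
Since $i_j$ is independent of the variables drawn for block $j$, we also have $L_n^2\,\E y_{j,i_j}=\E A(I_j)$.

Let $n\geq i$ and $b\leq8^n$. With $\eta=8^{-n/2}$, the last two terms of (\ref{eq:exp3bound}) sum to at most $2n8^{n/2}$. Multiplying by $L_n^2\leq4^{n+1}$ and applying Lemma~\ref{lem:block}, we get
\[\sum_{j\leq b}\big(\E A(I_j)+C_0\big)\leq\sum_{j\leq b}\ \sum_{t=t_j}^{t_j+L_n-1}g_{\sigma_i}(S^tx)+O\big(n2^{7n/2}\big),\]
where the implied constant depends on $i$ but not on $x$. The stages $n<i$ contribute a constant. We sum over all blocks through the one that contains $T$ and apply Lemma~\ref{lem:area}(b). Since $g_{\sigma_i}$ is bounded,
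\[T\Delta_x(\pu;T)\leq\sum_{t=0}^{T-1}g_{\sigma_i}(S^tx)+O\big(n_T2^{7n_T/2}\big).\]
The last term is $O(T^{7/8}\ln T)$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:past} and Lemma~\ref{lem:hard}}\label{app:ergodic}
Both proofs use the \emph{sparse plan}, which makes a fresh transmission in each slot divisible by $\lceil2/f\rceil$ and otherwise idles. In $\ell$ slots it uses at most $f\ell/2$ units of each resource. Its expected age is at most $C_1=\lceil2/f\rceil/q$ in every slot, for every delay sequence.

\subsection{Proof of Lemma~\ref{lem:past}}
\begin{proof}
Fix $\epsilon>0$. We write $\|\cdot\|$ for the total variation distance.

\emph{Step 1: Bounding the cost for every delay sequence.} Let $\hat v(t)$ be the conditional mean of $v_1(t)$ under $\pi$, given the private randomness and the information at the start of slot $t$. This is the MMSE estimate used in \cite{BUdelayed}. It is computed by treating the unreported outcomes as independent Bernoulli$(q)$ variables, so it is the same function of the information for every delay sequence.

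For $K>0$ and a length $\ell$, let $\theta$ be the first $t\leq\ell$ with $\hat v(1)+\cdots+\hat v(t)>K\ell$, and let $\theta=\ell+1$ if there is none. Let $\sigma^{(\ell)}$ follow $\pi$ before slot $\theta$ and run the sparse plan on $[\theta,\ell]$. The event $\{t<\theta\}$ is known at the start of slot $t$. Hence, under any delay law,
\[\E A([1,\theta-1])=\E\sum_{t<\theta}\hat v(t)\leq K\ell,\qquad\E A([\theta,\ell])\leq C_1\ell\,\Prb(\theta\leq\ell).\]
By Lemma~\ref{lem:area}(a) and Minkowski's inequality,
\begin{align}\label{eq:uniform}
c_{\sigma^{(\ell)}}(x)\leq K'\ell\quad\text{for all }x\in\Omega,\qquad K'=\big(\sqrt K+\sqrt{C_1}\big)^2\geq1.
\end{align}
Let $V_\ell=\Delta_P(\pi;\ell)$. Under $P$, we have $\E A([1,\theta-1])\leq\ell V_\ell$, and Markov's inequality gives $\Prb(\theta\leq\ell)\leq V_\ell/K$. Therefore
\[\int c_{\sigma^{(\ell)}}\,\mathrm dP\leq\ell V_\ell\big(1+\sqrt{C_1/K}\big)^2,\qquad\int n_{k,\sigma^{(\ell)}}\,\mathrm dP\leq\ell\big(\nu_{k,P}(\pi;\ell)+V_\ell/K\big).\]
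Fix $K$ large, and let $\ell\to\infty$ along a sequence with $V_\ell\to V$. Then $\sigma^{(\ell)}$ eventually satisfies (\ref{eq:attain}) with $P$ in place of $\mu$.

\emph{Step 2: Constructing a past.} Choose $n$ with $\|\bar P_n-\mu\|\leq\epsilon/K'$. Draw $x$ from $P$ and, independently, $\tau$ uniformly from $\{0,\ldots,n-1\}$. Write $x$ as the concatenation $wy$ of the word $w=(x(1),\ldots,x(\tau))$ and the sequence $y=S^\tau x$. Then $y$ has law $\bar P_n$, and $w$ ranges over a countable set. Let $\kappa(w|y)$ be a version of its conditional distribution, defined for all $y$. If we instead draw $y$ from $\mu$ and then $w$ from $\kappa(\cdot|y)$, the law of $wy$ is within $\epsilon/K'$ of $P$.

Let $\kappa_b(w|\cdot)$ be the conditional expectation of $\kappa(w|\cdot)$ under $\mu$, given $\min\{y(t),b\}$ for $t\leq b$. These conditioning $\sigma$-fields increase to the Borel $\sigma$-field. By martingale convergence for each $w$, and dominated convergence over $w$,
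\[\sum_w\int|\kappa_b(w|y)-\kappa(w|y)|\,\mu(\mathrm dy)\to0\quad\text{as }b\to\infty.\]
Let $P'$ be the law of $wy$ when $y$ is drawn from $\mu$ and $w$ from $\kappa_b(\cdot|y)$. Fix $b$ such that $\|P'-P\|\leq2\epsilon/K'$. By (\ref{eq:uniform}) and $n_{k,\sigma^{(\ell)}}\leq\ell$, the plans $\sigma^{(\ell)}$ eventually satisfy (\ref{eq:attain}) with $P'$ in place of $\mu$ and $3\epsilon$ in place of $\epsilon$. Neither $n$ nor $b$ depends on $\ell$.

\emph{Step 3: Simulation.} For $\ell>n+2b$, we define a randomized plan $\sigma'$ of length $\ell-n$. Let $y$ be the actual delay sequence. The plan makes fresh transmissions in slots $1,\ldots,2b$. It then knows $\min\{y(t),b\}$ for $t\leq b$, and it draws $w$ from $\kappa_b(\cdot|y)$. It simulates a virtual run of $\sigma^{(\ell)}$ with delay sequence $wy$. The first $|w|$ virtual slots use private Bernoulli$(q)$ outcomes, and virtual slot $|w|+t$ uses the real outcome $Z(t)$. Each of the first $2b$ real slots carried a transmission, so all reports on these slots that the virtual run needs arrive in time.

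From real slot $2b+1$ on, $\sigma'$ copies the virtual actions, with one exception. The virtual run may resend a packet that it sampled no later than virtual slot $|w|+2b$; there is at most one such packet. The first time this happens, $\sigma'$ takes a new sample, and it sends this substitute whenever that virtual packet is sent. An ACK for the substitute is also an ACK for the virtual packet, so the substitute is stored whenever it is needed.

Every virtual transmission in a real slot is thus matched by a real transmission of a packet that is at least as fresh. Hence the area of $\sigma'$ is at most the virtual area, and its use of each resource exceeds the virtual use by at most $2b+1$. The word $w$ depends only on $y$ and private randomness, so the virtual outcomes are i.i.d.\ given $(w,y)$. When $y$ has law $\mu$, the virtual run is therefore a run of $\sigma^{(\ell)}$ under $P'$. For large $\ell$ in our sequence, $\sigma'$ satisfies (\ref{eq:attain}) with $4\epsilon$ in place of $\epsilon$.
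\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}
\begin{proof}
We first create slack in the budgets. Fix $\beta\in(0,1)$ and take a plan of length $\ell$ that satisfies (\ref{eq:attain}) with $\epsilon=\beta f/8$. Replace it by the sparse plan with probability $\beta$. Under $\mu$, the expected use of resource $k$ per slot is then at most
\[(1-\beta)(f_k+\epsilon)+\beta f/2\leq f_k-3\beta f/8,\]
and the expected area per slot is at most $V+\epsilon+\beta C_1$. Wrap this randomized plan, and call the result $\sigma$ and its length $\ell'$. By (\ref{eq:pad}), stationarity and $h(\ell)=O(\ln\ell)$, we can take $\ell$ so large that
\[\int n_{k,\sigma}\,\mathrm d\mu\leq(f_k-\beta f/4)\ell',\qquad\int g_\sigma\,\mathrm d\mu\leq V+\beta(C_1+1).\]
By Lemma~\ref{lem:block}, we can then fix $N$ such that, with $L=N+h(N)$ and for both $k$,
\begin{align}\label{eq:chooseN}
L(f_k-\beta f/4)<f_kN,\qquad\int c_{\mathsf B_N\sigma}\,\mathrm d\mu+C_0\leq L\big(V+\beta(C_1+2)\big).
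\end{align}

Run $J>1/f$ independent copies of $\mathsf B_N\sigma$ in succession, and let $X_k$ be the total use of resource $k$ in their cores. Given $x$, the variable $X_k$ is a sum of $J$ independent terms in $[0,N]$. Its conditional variance is therefore at most $JN^2$, and by Lemma~\ref{lem:block},
\[\frac1J\E[X_k\mid x]\leq\frac1{J\ell'}\sum_{t=0}^{JL-1}n_{k,\sigma}(S^tx).\]
By the ergodic theorem and (\ref{eq:chooseN}), the right side converges $\mu$-almost surely to a constant smaller than $f_kN$. Let $E_J$ be the event that $X_k>(f_kJ-1)N$ for some $k$. Chebyshev's inequality gives $\Prb(E_J)\to0$.

Now modify the run. If, at the start of a block, the cores so far have used more than $(f_kJ-1)N$ units of some resource $k$, keep the guards of that block but idle in its core. The cores then use at most $f_kJN$ units in total, and the guards use $2\gamma(N)J\leq f_kh(N)J$. So the result is a compliant randomized plan of length $JL$.

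The modified plan coincides with the original run outside $E_J$. Its blocks are guarded, and each has area at most $L^2$. By Lemma~\ref{lem:area}(b), stationarity and (\ref{eq:chooseN}), its expected area per slot is at most
\[V+\beta(C_1+2)+L\,\Prb(E_J).\]
Some deterministic plan in its support does at least as well. Letting $J\to\infty$ and then $\beta\to0$ gives $U(\mu)\leq V$.
\end{proof}

\section{Proof of Lemma~\ref{lem:bounds}}\label{app:bounds}
\begin{proof}
\emph{Lower bound.} Take a feasible policy and a horizon $T$. Let $e_1<\cdots<e_J$ be the sampling slots of the packets delivered in slots $1,\ldots,T$, and let $e_0=0$. Put $X_i=e_i-e_{i-1}$, and let packet $i$ be first delivered in slot $e_i+Y_i-1$. A slot $u\in(e_{i-1},e_i]$ is the first coordinate of exactly $e_i+Y_i-u$ pairs counted by $A([1,T])$. With $\theta=Q+m/2$,
\[\sum_{u=e_{i-1}+1}^{e_i}(e_i+Y_i-u-\theta)=\frac{X_i^2}2-X_i\Big(\theta+\frac12-Y_i\Big)\geq-\frac12\Big(\theta+\frac12-Y_i\Big)_+^2.\]
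A slot $u\in(e_J,T]$ is the first coordinate of $T+1-u$ pairs, and the corresponding sum is at least $-\theta^2/2$. Writing $r_j=T^{-1}\E|\{i:Y_i=j\}|$, we obtain
\begin{align}\label{eq:lb}
\Delta_P(\pi;T)\geq\theta-\frac12\sum_{j\geq1}r_j\Big(\theta+\frac12-j\Big)_+^2-\frac{\theta^2}{2T}.
\end{align}

Each sample is sent at most once at a given age, and each transmission succeeds with probability $q$ independently of the past. Hence
\[r_j\leq q\,\nu_{s,P}(\pi;T),\qquad\sum_jr_j\leq\min\{\nu_{s,P}(\pi;T),\,q\,\nu_{r,P}(\pi;T)\}.\]
Only finitely many $j$ contribute to (\ref{eq:lb}). Since $a_s\leq a_r$, every limit point of these $r_j$ as $T\to\infty$ satisfies $r_j\leq qf$ and $\sum_jr_j\leq1/Q=qfm$. By convexity, $(\theta+\frac12-j)_+^2\leq\int_{j-1}^j(\theta-z)_+^2\,\mathrm dz$. The integrand is nonincreasing, so at such a limit point the sum in (\ref{eq:lb}) is at most
\[qf\int_0^m(\theta-z)^2\,\mathrm dz=Q+\frac{m^2}{12Q}.\]
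Therefore $\Delta_P(\pi)\geq Q/2+m/2-m^2/(24Q)\geq Q/2+11m/24$.

\emph{Upper bound.} We use the following observation here and in the later appendices. Suppose that time is divided into frames, and let $s(u)$ be the first slot at or after $u$ that begins a frame. Let $Y(s)$ be the number of slots from $s$ through the first delivery of a packet sampled at or after $s$. Counting the pairs in $A([1,T])$ by their first coordinate gives
\begin{align}\label{eq:forward}
\sum_{t\leq T}v_1(t)\leq\sum_{u\leq T}\big(s(u)-u+Y(s(u))\big).
\end{align}

Let $R=1/f$ and $\xi=qm=R/Q\leq1$. For i.i.d.\ variables $\Theta_j$ uniform on $[0,1)$, put $R_j=\lfloor R+\Theta_j\rfloor$ and $m_j=\lfloor m+\Theta_j\rfloor\leq R_j$. These have means $R$ and $m$ and variances at most $1/4$. Frame $j$ has $R_j$ slots. The pair samples in its first slot and sends the sample in its first $m_j$ slots. Transmissions after an ACK are skipped, which does not change the age. By the renewal-reward theorem, the two rates are at most $1/R\leq f_s$ and $m/R\leq f_r$, and the long-term average of $\E[s(u)-u]$ is
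\[\frac{\E[R_1(R_1-1)]}{2R}\leq\frac{R-1}2+\frac18.\]

Let $p$ be the probability that a frame delivers its packet. Then
\[1-p=(1-q)^{\lfloor m\rfloor}\big(1-q(m-\lfloor m\rfloor)\big)\leq e^{-\xi}.\]
Let $G$ be an independent geometric variable on $\{1,2,\ldots\}$ with mean $1/q$. Conditioning on the frame that starts at $s(u)$ gives
\[\E Y(s(u))=\frac{\E[R_1(1-q)^{m_1}]}p+\E[G\mid G\leq m_1].\]
Since $R_1$ is nondecreasing and $(1-q)^{m_1}$ is nonincreasing in $\Theta_1$, the first term is at most $R(1-p)/p\leq R/(e^\xi-1)$. The conditional law in the second term has weights proportional to $(1-q)^{j-1}\Prb(m_1\geq j)$. Removing the nonincreasing factor $(1-q)^{j-1}$ can only raise the mean, so this term is at most $\E[m_1(m_1+1)]/(2m)\leq(m+1)/2+1/8$. By (\ref{eq:forward}),
\[\Delta_P^*\leq\frac R2+\frac R{e^\xi-1}+\frac m2+\frac14=Q\,\frac\xi2\coth\frac\xi2+\frac m2+\frac14\leq\frac{\rho Q}2+\frac{3m}4,\]
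because $z\coth z$ is increasing for $z>0$ and $m\geq1$.
\end{proof}

\section{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:minimax}}\label{app:main}
\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
Lemma~\ref{lem:regret} gives feasibility. With $i=1$, it also shows that $\Delta_P(\pu;T)$ is bounded uniformly in $P$ and $T$.

\emph{Step 1: The policy reaches $U$.} Let $P_j$ be delay laws and let $T_j\to\infty$. Suppose that $T_j^{-1}\sum_{t<T_j}P_j\circ S^{-t}$ converges weakly to $\mu$, which is then stationary. Since each $g_{\sigma_i}$ is continuous, (\ref{eq:regret}) gives $\limsup_j\Delta_{P_j}(\pu;T_j)\leq\inf_i\int g_{\sigma_i}\,\mathrm d\mu$. If $\sigma$ is a compliant plan of length $\ell\geq\ell_0$, then $\mathsf W\sigma$ is in the list. By (\ref{eq:pad}) and stationarity,
\[\int g_{\mathsf W\sigma}\,\mathrm d\mu\leq\bigg(\Big(\frac1\ell\int c_\sigma\,\mathrm d\mu\Big)^{1/2}+\frac{h(\ell)}{\sqrt\ell}\bigg)^2+\frac{C_0}\ell.\]
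Letting $\ell\to\infty$ along plans that achieve $U(\mu)$, we obtain
\begin{align}\label{eq:key}
\limsup_j\Delta_{P_j}(\pu;T_j)\leq U(\mu).
\end{align}

\emph{Step 2: Proof of (i).} Let $\bar P_T$ converge in total variation, and hence weakly, to the stationary ergodic law $\mu$. By (\ref{eq:key}), Lemma~\ref{lem:past} and Lemma~\ref{lem:hard}, every policy $\pi$ that is feasible under $P$ satisfies
\begin{align}\label{eq:chain}
\Delta_P^*\leq\Delta_P(\pu)\leq U(\mu)\leq\liminf_T\Delta_P(\pi;T)\leq\Delta_P(\pi).
\end{align}
Taking the infimum over $\pi$ proves (i). Taking $\pi=\pu$ shows in addition that $\Delta_P(\pu;T)\to\Delta_P^*$.

\emph{Step 3: Proof of (ii).} On stationary ergodic laws, $\lambda\mapsto\Delta_\lambda^*$ is the pointwise limit of the uniformly bounded continuous functions $\lambda\mapsto\Delta_\lambda(\pu;T)$. It is therefore bounded and measurable. For any stationary $\mu$ and any policy $\pi$,
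\[\Delta_\mu(\pi;T)=\int\Delta_\lambda(\pi;T)\,\omega_\mu(\mathrm d\lambda).\]
Bounded convergence gives $\Delta_\mu(\pu;T)\to\Psi(\mu)$. If $\mu$ has finite delays, then so does $\omega_\mu$-almost every $\lambda$, and a universally feasible $\pi$ is feasible under each of these. Fatou's lemma and (\ref{eq:chain}) then give $\Delta_\mu(\pi)\geq\Psi(\mu)$.

\emph{Step 4: Proof of (iii).} Stopped at the end of any stage, $\pu$ is itself a compliant randomized plan. Hence, for every stationary $\mu$,
\begin{align}\label{eq:UPsi}
U(\mu)\leq\lim_T\Delta_\mu(\pu;T)=\Psi(\mu).
\end{align}
Given $P$, choose $T_j\to\infty$ such that $\Delta_P(\pu;T_j)\to\Delta_P(\pu)$ and $\bar P_{T_j}$ converges weakly, which is possible by compactness. Then (\ref{eq:key}) and (\ref{eq:UPsi}) give the first inequality in (iii). Lemma~\ref{lem:bounds} gives $\Delta_\lambda^*\leq\rho\Delta_P^*$ for every $\lambda$, and hence the second.
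\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}
\begin{proof}
Let $V$ be the supremum of $\Delta_\lambda^*$ over the stationary ergodic laws on $\mathcal D$. Take any laws $P_j$ on $\mathcal D$ and any $T_j\to\infty$. Every weak limit point $\mu$ of the time averages in Step 1 above has $\mu(\mathcal D)=1$, since $\mathcal D$ is closed and $S\mathcal D\subseteq\mathcal D$. The same then holds for almost all ergodic components of $\mu$. By (\ref{eq:key}) and (\ref{eq:UPsi}), $\limsup_T\sup_P\Delta_P(\pu;T)\leq V$. The corresponding liminf is at least $V$, since $\Delta_\lambda(\pu;T)\to\Delta_\lambda^*$ for each stationary ergodic $\lambda$. Finally, $V\leq\sup_P\Delta_P^*\leq\sup_P\Delta_P(\pu)\leq V$. This proves (\ref{eq:minimax}).

Now let $\mathcal D=\{0,\ldots,D\}^{\mathbb N}$. Under any law on $\mathcal D$, the pair can emulate a policy for the constant delay $D$ by withholding each report until $D$ slots have passed. If the emulated policy resends a packet whose ACK has in fact arrived, the pair idles and supplies a private Bernoulli$(q)$ outcome. The age has the same law as under constant delay, and no more resources are used. So the right side of (\ref{eq:minimax}) equals $\Delta^*_{(D)}$, which gives the first inequality in (\ref{eq:bounded}).

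For the second, use frames of $\lceil Q\rceil$ slots under constant delay $D$. Sample at the start of each frame, and send the sample once every $D+1$ slots until its ACK arrives or the frame ends. The rates are at most $1/Q\leq f_s$ and $1/(qQ)\leq f_r$. By (\ref{eq:forward}), the average age is at most $Q/2+(D+1)/q$, and $Q/2\leq\Delta_P^*$ by Lemma~\ref{lem:bounds}.
\end{proof}

\section{Proof of Theorem~\ref{th:converse}}\label{app:converse}
Inequality (\ref{eq:magnitude}) below is a version, for unequal loss probabilities, of the quadratic-form bound in \cite[Lemma 1]{zhu}. The same expression occurs in the formula for the magnitude of a finite subset of the real line \cite{LW}. We derive it directly.

\begin{proof}
Let $q\in(0,1)$ be small, and set
\[R=\lceil q^{-3}\rceil,\qquad D=R^2,\qquad f_s=\frac1R,\qquad f_r=\frac1{qR},\qquad\zeta=-\ln(1-q).\]
Under the law $\mu$, the slots are independently \emph{fast}, with $d(t)=0$, with probability $q$, and \emph{slow}, with $d(t)=D$, otherwise. The policy $\pi$ is feasible under $\mu$.

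\emph{Step 1: The area of one window.} Fix an interval $I$ of $D$ slots, and number them $1,\ldots,D$. Let $\mathcal F$ be generated by the delays, the private randomness, the outcomes before $I$, and the outcomes in the fast slots of $I$. Reports on the slow slots of $I$ arrive after $I$. Hence all actions in $I$ are $\mathcal F$-measurable, and given $\mathcal F$, the outcomes in the slow slots of $I$ are i.i.d.\ Bernoulli$(q)$.

For $t<D$, let $b_t=1$ if no sample is taken in slot $t$. Otherwise, let $b_t$ be the conditional probability, given $\mathcal F$, that all transmissions of that sample within $I$ fail. These failure events are conditionally independent. Set $b_D=0$, and put $M_t=\sum_{u=1}^t\prod_{j=u}^{t-1}b_j$ for $t\leq D+1$. A pair $u\leq t$ is counted by $A(I)$ whenever all samples taken in slots $u,\ldots,t-1$ fail within $I$. Hence $\E[A(I)\mid\mathcal F]\geq\sum_{t=1}^DM_t$.

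From $M_{t+1}=1+b_tM_t$ and $M_1=M_{D+1}=1$, telescoping gives
\[\sum_{t=1}^D(1-b_t)M_t=D,\qquad\sum_{t=1}^D(1-b_t^2)M_t^2=\sum_{t=1}^D(2M_t-1).\]
Applying the Cauchy--Schwarz inequality to the first sum yields
\begin{align}\label{eq:magnitude}
\E[A(I)\mid\mathcal F]\geq\frac{D^2}{2(1+\Phi_I)},\qquad\Phi_I=\sum_{t<D}\frac{1-b_t}{1+b_t}.
\end{align}

\emph{Step 2: The age of $\pi$.} The tangent to $\tanh$ at $1/2$ gives $\tanh z\leq\alpha_0+\alpha_1z$ for $z\geq0$, where $\alpha_0,\alpha_1>0$ and $\alpha_0+\alpha_1/2=1/\rho$. If a sample is sent $n$ times in $I$ and has no success in a fast slot, then $b_t\geq e^{-\zeta n}$. Its term in $\Phi_I$ is then at most $\tanh(\zeta n/2)\leq\alpha_0+\alpha_1\zeta n/2$. Any other sample contributes at most $1$, which we charge to its fast success.

Under $\mu$, each transmission is fast and successful with probability $q^2$, independently of the past. Partition $[1,T]$, with $T=JD$, into windows $I_1,\ldots,I_J$ of length $D$. Then
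\[\frac1T\sum_j\E\Phi_{I_j}\leq\alpha_0\,\nu_{s,\mu}(\pi;T)+\Big(\frac{\alpha_1\zeta}2+q^2\Big)\nu_{r,\mu}(\pi;T).\]
Let $F_J(x)=T^{-1}\sum_j\E[A(I_j)\mid x]$. By (\ref{eq:magnitude}), Jensen's inequality and feasibility,
\[\liminf_J\int F_J\,\mathrm d\mu\geq\frac R{2\chi},\qquad\chi=\frac1R+\alpha_0+\frac{\alpha_1\zeta}{2q}+q.\]
We have $0\leq F_J\leq D$ and $F_J(x)\leq\Delta_x(\pi;JD)$. By the reverse Fatou lemma, $\Delta_x(\pi)\geq R/(2\chi)$ on a set of positive $\mu$-measure.

\emph{Step 3: The benchmark.} For a known sequence $x$, use frames of $R$ slots. In each frame, sample in the first fast slot, if there is one, and send the sample in each fast slot of the frame until it is acknowledged. A frame uses at most one sample and, in expectation, at most $1/q$ transmissions, so this policy is feasible.

For a frame start $s$, the variable $Y(s)$ in (\ref{eq:forward}) is the number of slots from $s$ through the first fast slot with $Z=1$. Its conditional mean given $x$ is $\varphi(S^{s-1}x)$, for a function $\varphi$ with $\int\varphi\,\mathrm d\mu=q^{-2}$. The law $\mu$ is ergodic for $S^R$. So (\ref{eq:forward}) and the ergodic theorem give, for $\mu$-almost every $x$,
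\[\Delta_x^*\leq\frac{R-1}2+\frac1{q^2}\leq\frac R2(1+2q).\]
The time-averaged law of $\mu$-almost every $x$ also converges weakly to $\mu$. Hence some $x$ with this property satisfies
\[\frac{\Delta_x(\pi)}{\Delta_x^*}\geq\frac1{\chi(1+2q)}.\]
The right side does not depend on $\pi$. As $q\to0$, we have $\chi\to\alpha_0+\alpha_1/2=1/\rho$, which completes the proof.
\end{proof}

\end{document}
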